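\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Da}{{}^{C}\!D^{\alpha}_{0^+}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the fractional coupled Halanay inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thinh, Tuan, Wang and Yang obtained a Halanay inequality for a Caputo delay
inequality coupled to a difference inequality. We give a short, self-contained
proof for every order $\alpha\in(0,1]$, with the same decay parameter, constants
and regularity assumptions. The only tool is a maximum principle, which we prove
by averaging. It yields the necessary properties of the Mittag-Leffler function
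from the power series, and it reduces the theorem to two linear inequalities
between two numbers. We exclude two degenerate families of parameters, in each
of which a coupling coefficient vanishes. For these we show that the original
statement is false and give a substitute. The same argument gives a direct proof
of a column-sum stability criterion for linear coupled delay systems.
\end{abstract}

\section{Introduction}

Equations with a Caputo time derivative describe relaxation with memory, and
their solutions typically decay like a power of time \cite{Diethelm,VZ}. When
delays are also present, decay is often proved by deriving a scalar inequality
for a norm of the solution and applying a fractional form of Halanay's
inequality \cite{Halanay}. For neutral equations this procedure produces two
inequalities, a differential one and a difference one, which must be treated
together.

Fractional Halanay inequalities go back to Wang, Xiao and Liu \cite{WXL}. Wang
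and Zou \cite{WZ} added a Mittag-Leffler decay rate, and a coupled version for
neutral equations appeared in \cite{WXS}. For further developments see
\cite{HTN,KT,TT,Yin}. Our subject is the general coupled inequality of Thinh,
Tuan, Wang and Yang \cite[Theorem 2.4]{TTWY}, which concerns the system
\eqref{eq:u}--\eqref{eq:v} below.

Let us recall how it is proved in \cite{TTWY}; we know of no other proof in the
literature. The amplitude and the rate of a Mittag-Leffler barrier are perturbed
by $\varepsilon$. One considers the first time at which either unknown touches
its barrier, reaches a contradiction in each of six cases, and lets
$\varepsilon\to0$. Three lemmas are quoted: positivity and monotonicity of
Mittag-Leffler functions, their sub-additivity \cite[Lemma 3.2]{HTN}, and the
sign of the Caputo derivative at a point of first contact \cite[Lemma 25]{CTT}.
The scalar theorems in \cite{TT,Yin} are also proved by perturbation and first
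contact.

We subtract the unperturbed barriers instead, and measure the largest amounts
$Z_1,Z_2\ge0$ by which the two unknowns exceed them on a bounded interval. These
numbers satisfy
\[
aZ_1\le bZ_1+eZ_2,\qquad Z_2\le cZ_1+dZ_2 ,
\]
and the hypotheses $d<1$ and $a>b+ec/(1-d)$ of the theorem force $Z_1=Z_2=0$.
The paper contributes the following.
\begin{itemize}
\item We prove the inequality of \cite{TTWY} with no perturbation, no contact
time and no cases on the delays. None of the three lemmas is assumed. What we
need of them comes from a single maximum principle, and the whole proof uses
only elementary calculus.
\item We determine the parameters for which the statement in \cite{TTWY} is
true. It holds whenever $ec>0$ or $d=0$, and also when $e=0<c$ and the
characteristic root is admissible. Theorem \ref{thm:main} covers all these
cases. In the remaining ones the statement is false
(Remark \ref{rem:false}), although Mittag-Leffler decay persists with other
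constants (Remark \ref{rem:pair}).
\end{itemize}

The individual devices have precedents. The integration by parts in Lemma
\ref{lem:max} is the one behind the extremum principle for smooth functions, see
Luchko \cite{Luchko}. Feng, Li, Liu and Xu \cite[Section 2]{FLLX} used
mollification to obtain closely related comparison principles for distributional
derivatives. The statements in Lemma \ref{lem:ML} are known \cite{Pollard,HTN};
sub-additivity can also be deduced from Pollard's representation and Chebyshev's
inequality, as in \cite[Lemma 2]{Yin}. Bounding two maxima in terms of each other
is the small-gain argument of control theory. The barriers and the characteristic
equation are those of \cite{TTWY}.

Finally, we fix the notation. Throughout, $\alpha\in(0,1]$. For $\alpha<1$ let
$k(t)=t^{-\alpha}/\Gamma(1-\alpha)$. As in \cite{TTWY}, the Caputo derivative of
a continuous function $x$ is
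\[
\Da x(t)=\frac{\mathrm d}{\mathrm dt}\int_0^t k(t-s)\bigl(x(s)-x(0)\bigr)\dd s,
\qquad t>0,
\]
whenever this ordinary derivative exists. We do not require it to be continuous
or integrable. For $\alpha=1$ we set $\Da x=x'$. If $\alpha<1$ and $x$ is locally
absolutely continuous, Fubini's theorem gives
\begin{equation}\label{eq:ac}
\Da x(t)=\int_0^t k(t-s)\,x'(s)\dd s,
\end{equation}
provided that the right-hand side is continuous for $t>0$. The Mittag-Leffler
function is $E_\alpha(x)=\sum_{n\ge0}x^n/\Gamma(n\alpha+1)$.

\section{The Fractional Coupled Halanay Inequality}

\subsection{Preliminaries}

We begin with the maximum principle.

\begin{lemma}\label{lem:max}
Let $z:[0,T]\to\R$ be continuous, let $\Da z$ exist on $(0,T]$, and let
$m\ge z(0)$. If $\Da z(t)\le0$ at every $t$ with $z(t)>m$, then $z\le m$ on
$[0,T]$.
\end{lemma}

\begin{proof}
For $\alpha=1$ this follows from the mean value theorem, so let $\alpha<1$.
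Subtracting a constant, we may assume that $z(0)=0\le m$. Put $z=0$ on
$(-\infty,0)$. Then $\Da z=F'$, where $F(t)=\int_0^\infty k(s)z(t-s)\dd s$.

Suppose that $\max z>m+2\eta$ with $\eta>0$. Choose $\delta>0$ such that $z$
varies by at most $\eta$ on intervals of length $\delta$. The $C^1$ function
$\bar z(t)=\delta^{-1}\int_{t-\delta}^t z(s)\dd s$ attains its maximum over
$(-\infty,T]$ at some $t_0$, and $\bar z(t_0)>m+\eta$. Hence $z>m$ on
$[t_0-\delta,t_0]$. This interval therefore lies in $(0,T]$, and $F'\le0$ on it,
so $F(t_0)\le F(t_0-\delta)$. But integration by parts gives
\[
\frac{F(t_0)-F(t_0-\delta)}{\delta}
=\int_0^\infty k(s)\,\bar z'(t_0-s)\dd s
=\int_0^\infty |k'(s)|\bigl(\bar z(t_0)-\bar z(t_0-s)\bigr)\dd s>0,
\]
a contradiction. Here the difference $\bar z(t_0)-\bar z(t_0-s)$ is nonnegative,
is $O(s)$ as $s\to0$, and equals $\bar z(t_0)>0$ for $s\ge t_0$. This accounts
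both for the absence of boundary terms and for the strict sign.
\end{proof}

Three applications of this principle give all that we need to know about
$E_\alpha$.

\begin{lemma}\label{lem:ML}
For $\lambda,t\ge0$ let $w_\lambda(t)=E_\alpha(-\lambda t^\alpha)$. Then
$\Da w_\lambda=-\lambda w_\lambda$. Moreover, $w_\lambda(t)$ lies in $(0,1]$, is
nonincreasing in $\lambda$ and in $t$, and satisfies
\begin{equation}\label{eq:sub}
w_\lambda(s)\,w_\lambda(t)\le w_\lambda(s+t),\qquad s,t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha=1$ we have an exponential, so let $\alpha<1$ and write $w=w_\lambda$.
Integrate the series $w'(r)=\sum_{n\ge1}(-\lambda)^n r^{n\alpha-1}/\Gamma(n\alpha)$
term by term, using the Beta integral. This gives
$\int_0^t k(t-r)w'(r)\dd r=-\lambda w(t)$, so $\Da w=-\lambda w$ by
\eqref{eq:ac}. We now apply Lemma \ref{lem:max} with $m=0$ to three functions.

First, $z=-w$ satisfies $\Da z=-\lambda z$. Hence $w\ge0$.

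Second, for $\mu\ge\lambda$ the function $z=w_\mu-w$ satisfies
$\Da z=-\mu z-(\mu-\lambda)w\le-\mu z$. Hence $w_\mu\le w_\lambda$. Taking $t=1$
shows that $E_\alpha(-x)$ is nonincreasing for $x\ge0$, so $w'\le0$ and $w\le1$.

Third, fix $s>0$. By \eqref{eq:ac} and $w'\le0$,
\[
\Da[w(s+\cdot)](t)=\int_s^{s+t}k(s+t-r)\,w'(r)\dd r
\ge\int_0^{s+t}k(s+t-r)\,w'(r)\dd r=-\lambda w(s+t).
\]
Thus $z(t)=w(s)w(t)-w(s+t)$ satisfies $\Da z\le-\lambda z$, and \eqref{eq:sub}
follows. Finally, \eqref{eq:sub} gives $w(t)\ge w(t/n)^n>0$ for large $n$.
\end{proof}

\subsection{The main theorem}

Let $\tau_1,\tau_2,\tau_3>0$ and $\tau=\max_i\tau_i$. Let $a,b,c,d,e,f\ge0$
satisfy
\begin{equation}\label{eq:gain}
d<1,\qquad a>b+\frac{ec}{1-d}.
\end{equation}
Write $q_i=q_i(\lambda)=E_\alpha(-\lambda\tau_i^\alpha)$. On the admissible set
$\Lambda=\{\lambda\ge0:q_3(\lambda)>d\}$ define
\[
h(\lambda)=\lambda-a+\frac{b}{q_1}+\frac{ec}{(q_3-d)\,q_2}.
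\]
The constants
\[
\gamma_1=\frac{(1-d)f}{(1-d)(a-b)-ce},\qquad
\gamma_2=\frac{cf}{(1-d)(a-b)-ce}
\]
solve the stationary equations
\begin{equation}\label{eq:gamma}
a\gamma_1=b\gamma_1+e\gamma_2+f,\qquad \gamma_2=c\gamma_1+d\gamma_2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:gain}. Let $u,v:[-\tau,\infty)\to\R$ be continuous, let $\Da u$
exist on $(0,\infty)$, and suppose that
\begin{align}
\Da u(t)&\le-au(t)+b\sup_{0\le s\le\tau_1}u(t-s)
 +e\sup_{0\le s\le\tau_2}v(t-s)+f, && t>0,\label{eq:u}\\
v(t)&\le cu(t)+d\sup_{0\le s\le\tau_3}v(t-s), && t\ge0.\label{eq:v}
\end{align}
\begin{itemize}
\item[(i)] The function $h$ has at most one zero $\lambda^*$ in $\Lambda$, and
this zero is positive. It exists whenever $ec>0$ or $d=0$.
\item[(ii)] Suppose that $\lambda^*$ exists, and that $c>0$ or $d=0$. Put
$\kappa=c/\bigl(E_\alpha(-\lambda^*\tau_3^\alpha)-d\bigr)$. Then there is $M>0$
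such that
\begin{equation}\label{eq:est}
u(t)\le M E_\alpha(-\lambda^*t^\alpha)+\gamma_1,\qquad
v(t)\le\kappa M E_\alpha(-\lambda^*t^\alpha)+\gamma_2,\qquad t\ge0.
\end{equation}
One may take any $M>0$ for which
\begin{equation}\label{eq:init}
u\le M+\gamma_1\quad\text{and}\quad v\le\kappa M+\gamma_2\qquad\text{on }[-\tau,0].
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:ML}, $\Lambda$ is an interval $[0,\lambda_0)$ with
$0<\lambda_0\le\infty$, and $h$ is continuous and strictly increasing on it. Also
$h(0)<0$ by \eqref{eq:gain}. If $\lambda_0=\infty$, as happens when $d=0$, then
$h(\lambda)\ge\lambda-a\to\infty$. If $\lambda_0<\infty$ and $ec>0$, then
$h(\lambda)\to\infty$ as $\lambda\uparrow\lambda_0$, because $q_3\to d$. This
proves (i).

(ii) Put $\lambda=\lambda^*$. Then
\begin{equation}\label{eq:pair}
\lambda-a+\frac{b}{q_1}+\frac{e\kappa}{q_2}\le0,\qquad
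c+\frac{d\kappa}{q_3}-\kappa\le0 .
\end{equation}
Indeed, the first expression is $h(\lambda^*)$, and
$c+d\kappa/q_3\le(c+d\kappa)/q_3=\kappa$. Let $w=w_\lambda$ on $[0,\infty)$ and
$w=1$ on $[-\tau,0]$. For $t\ge0$ and $0\le s\le\tau_i$, Lemma \ref{lem:ML} gives,
with $r=\min\{s,t\}$,
\begin{equation}\label{eq:shift}
q_i\,w(t-s)\le w(r)\,w(t-r)\le w(t).
\end{equation}

Let $M$ satisfy \eqref{eq:init}, so that the functions
\[
z_1=u-Mw-\gamma_1,\qquad z_2=v-\kappa Mw-\gamma_2
\]
are nonpositive on $[-\tau,0]$. Fix $T>0$, and let $Z_j$ be the maximum of
$\max\{z_j,0\}$ over $[-\tau,T]$. Substitute into \eqref{eq:u} and \eqref{eq:v},
and bound the delayed values of $z_j$ by $Z_j$ and those of $w$ by
\eqref{eq:shift}. The constant terms cancel by \eqref{eq:gamma}, and on $(0,T]$ we
obtain
\begin{align}
\Da z_1&\le-az_1+bZ_1+eZ_2+\Bigl(\lambda-a+\frac{b}{q_1}+\frac{e\kappa}{q_2}\Bigr)Mw,
\label{eq:z1}\\
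z_2&\le cZ_1+dZ_2+\Bigl(c+\frac{d\kappa}{q_3}-\kappa\Bigr)Mw.\label{eq:z2}
\end{align}
Both brackets are nonpositive by \eqref{eq:pair}. Lemma \ref{lem:max}, applied to
$z_1$ with $m=(bZ_1+eZ_2)/a$, and \eqref{eq:z2} therefore give
\begin{equation}\label{eq:Z}
aZ_1\le bZ_1+eZ_2,\qquad Z_2\le cZ_1+dZ_2 .
\end{equation}
Thus $aZ_1\le\bigl(b+\frac{ec}{1-d}\bigr)Z_1$, and \eqref{eq:gain} forces
$Z_1=Z_2=0$. Since $T$ is arbitrary, \eqref{eq:est} holds.

If $c>0$, every large $M$ satisfies \eqref{eq:init}, and we are done. If $c=d=0$,
then $\kappa=\gamma_2=0$, and the bound on $v$ is \eqref{eq:v} itself. Choose $M$
so large that $z_1\le0$ on $[-\tau,\tau_2]$. Wherever $z_1(t)>0$ we then have
$t>\tau_2$, so the $v$-term in \eqref{eq:u} is nonpositive and \eqref{eq:z1} holds
without the term $eZ_2$. Lemma \ref{lem:max} gives $aZ_1\le bZ_1$, and again
$Z_1=0$.
\end{proof}

\begin{remark}\label{rem:false}
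In \cite[Theorem 2.4]{TTWY} the functions $u,v$ are nonnegative, and the constant
$M$ chosen in the proof satisfies \eqref{eq:init}. The root $\lambda^*$ is taken
in $\Lambda$ in that proof too. However, the statement there omits the two
provisos in (ii). It is false whenever either of them fails.
\begin{itemize}
\item If $c=0<d$, then \eqref{eq:est} asserts that $v\le0$. Yet $u\equiv0$ and
$v(t)=d^{\,t/\tau_3}$ satisfy \eqref{eq:u}--\eqref{eq:v}.
\item If $c>0$ and $h$ has no zero in $\Lambda$, which requires $e=0$, then any
positive root of the formula for $h$ makes $\kappa$ negative or undefined. When
$\kappa<0$, the pair $(u,v)\equiv(\gamma_1,\gamma_2)$ satisfies
\eqref{eq:u}--\eqref{eq:v} and violates \eqref{eq:est} for every $M>0$. This case
occurs: for $\alpha=\tau_1=\tau_3=b=c=1$, $a=3$, $d=\frac12$, $e=0$, we have
$\Lambda=[0,\ln2)$ and $h<\ln2-1<0$ on $\Lambda$.
\end{itemize}
Hence Theorem \ref{thm:main} contains the statement of \cite{TTWY} for every
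choice of parameters for which that statement is true.
\end{remark}

\begin{remark}\label{rem:pair}
The passage from \eqref{eq:init} to \eqref{eq:est} used nothing about $\lambda$
and $\kappa$ except \eqref{eq:pair}. Thus, under \eqref{eq:gain}, any $\lambda>0$
and $\kappa\ge0$ satisfying \eqref{eq:pair} may replace $\lambda^*$ and the above
$\kappa$ in \eqref{eq:est}--\eqref{eq:init}. Such a pair with $\kappa>0$ always
exists. Indeed, choose $\kappa>c/(1-d)$ with $b+e\kappa<a$. Both inequalities in
\eqref{eq:pair} are then strict at $\lambda=0$, so they hold for small
$\lambda>0$. This gives Mittag-Leffler decay in the two cases of Remark
\ref{rem:false} as well.
\end{remark}

\section{Mittag-Leffler stability of linear coupled systems with delays}

In \cite[Theorem 3.7]{TTWY} the inequality is applied to the system
\begin{equation}\label{eq:sys}
\begin{cases}
\Da x(t)=Ax(t)+Bx(t-\tau_1)+Gy(t-\tau_2), & t>0,\\
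y(t)=Cx(t)+Dy(t-\tau_3), & t\ge0,
\end{cases}
\end{equation}
with $x(t)\in\R^p$, $y(t)\in\R^n$ and real matrices of matching sizes, after
embedding it in a positive system of twice the dimension. The preceding argument
makes the embedding unnecessary. Let $\|\cdot\|$ denote the $\ell^1$ norm and the
induced matrix norm, which is the largest absolute column sum. For $A=(a_{ij})$
put
\[
a=-\max_j\Bigl(a_{jj}+\sum_{i\ne j}|a_{ij}|\Bigr),\quad
b=\|B\|,\quad c=\|C\|,\quad d=\|D\|,\quad e=\|G\|.
\]

\begin{theorem}\label{thm:lin}
Assume \eqref{eq:gain}, and let $\lambda>0$ and $\kappa\ge0$ satisfy
\eqref{eq:pair}. Let $(x,y)$ be a continuous solution of \eqref{eq:sys} on
$[-\tau,\infty)$ with $\|x\|\le M$ and $\|y\|\le\kappa M$ on $[-\tau,0]$. Then
\[
\|x(t)\|\le ME_\alpha(-\lambda t^\alpha),\qquad
\|y(t)\|\le\kappa ME_\alpha(-\lambda t^\alpha),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Define $w,Z_1,Z_2$ as in the proof of Theorem \ref{thm:main}, with $u=\|x\|$,
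$v=\|y\|$ and $f=0$. Since \eqref{eq:v} holds, we again have $Z_2\le cZ_1+dZ_2$.
Take $L>\max_j|a_{jj}|$, so that $\|A+LI\|=L-a$. For $\sigma\in\{-1,1\}^p$ let
$z=\sigma^{\mathrm T}x-Mw$. By \eqref{eq:shift} and \eqref{eq:pair}, on $(0,T]$,
\begin{align*}
\Da z&\le-L(z+Mw)+(L-a)(Mw+Z_1)+b\Bigl(\frac{Mw}{q_1}+Z_1\Bigr)
 +e\Bigl(\frac{\kappa Mw}{q_2}+Z_2\Bigr)+\lambda Mw\\
&\le-Lz+(L-a+b)Z_1+eZ_2 .
\end{align*}
Lemma \ref{lem:max} gives $Lz\le(L-a+b)Z_1+eZ_2$ on $[0,T]$. As
$\max_\sigma\sigma^{\mathrm T}x=\|x\|$, it follows that $aZ_1\le bZ_1+eZ_2$. So
\eqref{eq:Z} holds, and $Z_1=Z_2=0$.
\end{proof}

The numbers $a,b,c,d,e$ coincide with those obtained in \cite{TTWY} from the
column sums of the doubled system. When $c>0$ and $\lambda^*$ exists, the pair
$(\lambda^*,\kappa)$ of Theorem \ref{thm:main} therefore gives the estimates of
\cite[Theorem 3.7]{TTWY}.

\section*{Concluding remarks}

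The proof separates the roles of the two hypotheses. The characteristic equation
serves only to give \eqref{eq:pair}, which makes the Mittag-Leffler barriers
supersolutions. Condition \eqref{eq:gain} then makes comparison with them valid,
through the two inequalities \eqref{eq:Z}. The delays enter this comparison only
through \eqref{eq:shift}, which is why their relative sizes never have to be
distinguished.

\end{document}
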